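# Order-Optimal Online Learning in Kernelized Markov Decision Processes with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret in episodic Markov decision processes (MDPs) whose mean reward and dynamics are Lipschitz members of known reproducing kernel Hilbert spaces (RKHSs). Transitions are perturbed by additive i.i.d. noise whose law is arbitrary and unknown. We give an algorithm whose frequentist regret after $T$ steps is of order $\sqrt{\gamma T}$, where $\gamma$ is the maximum information gain, up to logarithms and a polynomial in the horizon and the state-action dimension. The bound of Chowdhury and Gopalan is of order $L\gamma\sqrt T$, where $L$ is a Lipschitz constant of the value function, and it presumes a known noise law. In our bound $L$ enters only through logarithms and the noise level at which $\gamma$ is measured. For Matérn kernels on the actions, a lower bound matches our exponents of both $T$ and $L$.

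## 1 INTRODUCTION

Many control problems have the form $s_{t+1}=f(s_t,a_t)+\text{noise}$, with $f$ smooth but unknown. Chowdhury and Gopalan (2019) placed $f$ and the mean reward in RKHSs. They proved that their algorithm GP-UCRL has regret $\tilde O\big((\gamma_T(R)+L\gamma_{mT}(P))\sqrt T\big)$, where the $\gamma$'s are the information gains of the two kernels.

This guarantee has three weaknesses. First, it is linear in the information gain, whereas kernel bandits admit a square root, and so it is vacuous for many Matérn kernels. Second, it is linear in $L$, which can be exponential in the episode length $H$ when the dynamics expand distances. Third, as its authors observe, it effectively requires the law of the noise to be known. This paper addresses all three at once for additive i.i.d. noise.

The main tool is a new confidence bound. Two regressions are run on the same inputs, each with a random Gaussian process sample added to its responses. The first receives the real responses. The second, a control, receives the responses of unrelated earlier transitions. Their errors have nearly the same distribution, whatever the noise law, and the error of the control can be measured at every state-action pair. It therefore serves as an error bar for the first regression.

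### Overview of Main Results

Let $d$ be the state-action dimension.

**Result 1 (Frequentist regret, informal).** *For Lipschitz RKHS rewards and dynamics and any unknown i.i.d. noise, MASK-UCRL (Algorithm 1) has regret $\tilde O\big(\mathrm{poly}(H,d)\sqrt{(\gamma_R+\gamma_P)T}\big)$ with high probability. Here $\gamma_P$ is measured at a noise level proportional to $1/L^2$.*

**Result 2 (Finite-rank and squared exponential kernels, informal).** *With $d_\phi$ features the regret is $\tilde O(\mathrm{poly}(H,d)\sqrt{d_\phi T})$. With squared exponential kernels in fixed dimension it is $\tilde O(\mathrm{poly}(H)\sqrt T)$. Both bounds hold even when $L$ is exponential in $H$.*

**Result 3 (Matérn kernels, informal).** *With smoothness $\nu$ in $d'$ coordinates the regret is $\tilde O\big(\mathrm{poly}(H)\,L^{\frac{d'}{2\nu+d'}}\,T^{\frac{\nu+d'}{2\nu+d'}}\big)$. When these are the action coordinates, a lower bound matches both exponents.*

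**Related Work.** The closest bounds for RKHS dynamics are listed below, with polynomial factors in $H$ and $d$ omitted.

| Work | Transition noise | Guarantee | Regret |
|---|---|---|---|
| Chowdhury and Gopalan (2019) | known, sub-Gaussian | frequentist | $L\gamma\sqrt T$ |
| Kakade et al. (2020) | known Gaussian | frequentist | $\gamma\sqrt T$ |
| Curi et al. (2020) | known, sub-Gaussian | frequentist | $\gamma^{O(H)}\sqrt T$ |
| Flynn et al. (2026) | known Gaussian | Bayesian | $\sqrt{\gamma T}$ |
| Theorem 1 | unknown, any i.i.d. law | frequentist | $\sqrt{\gamma T}$ |

Alharbi et al. (2023) allow an unknown additive disturbance when $f$, or an accurate estimator of it, is supplied. Hu and Simchi-Levi (2026) find minimax rates in a different model, where the transition density lies in a Sobolev RKHS. For kernel bandits, the rate $\sqrt{\gamma T}$ is due to Valko et al. (2013), and Ma and Scarlett (2026) give a general lower bound of this order. Lattimore (2023) shows that fixed-design confidence widths cannot hold for general adaptive designs.

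Several ingredients of our proof come from earlier work:

- Splitting data into ordered levels to preserve independence is due to Auer (2002).
- The control regression is inspired by knockoffs (Barber and Candès, 2015) and permutation-augmented regression (Guan, 2024). Hiding the truth behind a random mask is the random self-reduction used by Regev (2009).
- Our forecaster combines value-targeted regression (Ayoub et al., 2020), defensive forecasting (Vovk et al., 2005) and the Gaussian mixture calculation of Seeger et al. (2008).
- Boosting constant-probability optimism by a maximum appears in Agrawal and Jia (2017). Paired upper and lower value functions appear in Dann et al. (2019).
- The lower bound uses the bump functions of Scarlett et al. (2017).

## 2 PROBLEM STATEMENT

The state space $\mathcal S\subset\mathbb R^m$ and action space $\mathcal A\subset\mathbb R^n$ are compact, with diameters at most $D$. Write $z=(s,a)$ and $d=m+n$. At period $h\le H$ of episode $l$, the learner sees $s_{l,h}$ and plays $a_{l,h}$. It receives a fresh sample $r_{l,h}$ from a reward distribution that depends on $z_{l,h}$ and has mean $R_\star(z_{l,h})$. It then observes
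$$s_{l,h+1}=f_\star(z_{l,h})+\xi_{l,h},\qquad \xi_{l,h}\ \text{i.i.d. with law }\mu .$$
None of $R_\star,f_\star,\mu$ is known. We require only that $f_\star(z)+\xi\in\mathcal S$ almost surely for each $z$. The law $\mu$ may be discrete, singular or uncentered.

Let $(\mathcal TF)(z)=R_\star(z)+\mathbb E\,F(f_\star(z)+\xi)$. The optimal values are $V^\star_{H+1}=0$ and $V^\star_h(s)=\max_a\mathcal TV^\star_{h+1}(s,a)$.

**Assumption (B1).** For known positive constants $L_R,L_P,L_A$,
$$|R_\star(z)-R_\star(z')|\le L_R|s-s'|+L_A|a-a'|,\qquad |f_\star(z)-f_\star(z')|\le L_P|s-s'|+L_A|a-a'|.$$

For linear, polynomial, squared exponential and Matérn ($\nu>1$) kernels, this follows from a bound on the RKHS norms. If $F$ is $L'$-Lipschitz, then $\mathcal TF$ is $(L_R+L_PL')$-Lipschitz in $s$. Hence each $V_h^\star$ is Lipschitz with constant
$$L:=L_R(1+L_P+\dots+L_P^{H-1}).$$
We make no separate assumption on value functions.

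**Regret.** The initial states $s_{l,1}$ form an arbitrary fixed sequence, unknown to the learner. The policy $\pi_l$ of episode $l$ may randomize and may use the history of that episode. For a known $T=\tau H$,
$$\mathrm{Regret}(T)=\sum_{l=1}^{\tau}\big[V_1^\star(s_{l,1})-V_1^{\pi_l}(s_{l,1})\big].$$

**Notations.** The Euclidean norm is $|\cdot|$, and $c$ is an absolute constant that may change between occurrences.

## 3 ALGORITHMS

The algorithm uses kernels $k_R,k_P$, norm bounds $B_R,B_P$ and a reward noise level $\sigma_R$, defined in Section 4.1. Its numerical parameters are listed in Section 4.2. In this section and in Appendices A and B, rewards are divided by $\Psi:=3HB_R+\sigma_R$, and $B_R,\sigma_R,L_R,L$ are rescaled with them.

### 3.1 Representing Uncertainty

Let $\mathcal S_0,\mathcal A_0$ be maximal $\eta$-separated subsets of $\mathcal S,\mathcal A$, and put $\mathcal Z_0=\mathcal S_0\times\mathcal A_0$. Only actions in $\mathcal A_0$ are played. We write $[z]$ for $z$ with its state rounded to $\mathcal S_0$.

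The class $\mathcal V$ of *test functions* consists of the $3L$-Lipschitz maps $\mathbb R^m\to[-1,1]$ with period $2D$ in each coordinate. For a $3L$-Lipschitz $F$ on $\mathcal S$, let
$$\mathrm{ext}F(u)=\mathrm{clip}_{[-1,1]}\inf_{s\in\mathcal S,\,v\in2D\mathbb Z^m}\{F(s)+3L|u-s-v|\}.$$
This lies in $\mathcal V$, and it agrees with $F$ on $\mathcal S$ when $|F|\le1$.

Fix a periodic grid within distance $1/(3LT)$ of every point, with at most $e^q$ points per period. Let $\|\cdot\|$ be the $L^q$ norm for the uniform distribution on one period of the grid. The maximum norm on the grid is then at most $e\|\cdot\|$.

**The forecaster.** Let $\mathcal X=\mathcal Z_0\times\mathcal Z_0$. Let $\Pi$ be the law of
$$G(z,z')=8B_P\big(g(z)+g'(z')\big),$$
where $g,g'$ are independent centered $\mathbb R^m$-valued Gaussian processes with kernel $k_P$.

A forecaster receives triples $(x_t,V_t,y_t)\in\mathcal X\times\mathcal V\times\mathbb R^m$. It keeps a density $\omega_t$ with respect to $\Pi$, starting from $\omega_1=1$. After $t-1$ triples, it answers a query $(x,V)$ with
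$$\hat F=\arg\min_F\int\|F_G-F\|^2\,\omega_t(G)\,\Pi(dG),\qquad F_G(u)=\frac1{t-1}\sum_{i<t}V\big(u+G(x)+y_i-G(x_i)\big),\tag{1}$$
where $F_G=0$ if $t=1$. The minimizer is a function on the grid. It is unique by strict convexity, and takes values in $[-1,1]$ because clipping cannot increase the objective. We extend it to $\mathbb R^m$ by rounding to the grid.

On receiving triple $t$, the forecaster evaluates (1) at $(x_t,V_t)$. Let $\mathsf D_G$ be the derivative of $\frac12\|\cdot\|^2$ at $F_G-\hat F$, viewed as a linear functional. The update is
$$\omega_{t+1}(G)=\omega_t(G)\Big(1+\tfrac1{32}\,\mathsf D_G\big(V_t(\cdot+y_t)-\hat F\big)\Big).\tag{2}$$
The factor in (2) is at least $7/8$. Optimality in (1) gives $\int\mathsf D_G\,\omega_t\,d\Pi=0$, so $\omega_{t+1}$ is again a density.

**The calibrated bound.** This procedure receives triples $(z_t,V_t,y_t)\in\mathcal Z_0\times\mathcal V\times\mathbb R^m$. Split the indices $t\ge2$ into consecutive blocks $(b,\lceil3b/2\rceil]$, starting with $b=1$. In each block:

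- Give each index $t$ a *partner* $t^*$, drawn uniformly without replacement from $\{1,\dots,b\}$. Put $x_t=(z_t,z_{t^*})$.
- Draw independent *masks* $W,\tilde W\sim\Pi$.
- Feed $(x_t,V_t,\,y_t+W(x_t))$ to a new *main* forecaster.
- Feed $(x_t,V_t,\,y_{t^*}+\tilde W(x_t))$ to a new *control* forecaster.

Suppose a query $(z,V)$ arrives when the next index is $t$, and put $x=(z,z_{t^*})$. Let $\hat F$ and $\tilde F$ be the main and control answers to $(x,V)$. Run a third, *reference* forecaster on $((z_i,z_i),V,y_i)$ for $i\le b$, and let $F^{\rm ref}$ be its forecast for triple $t^*$. The answer is
$$U_t(z,V)=\hat F(-W(x))+\big\|\tilde F(\cdot-\tilde W(x))-F^{\rm ref}\big\|_\infty+4\sqrt{\Gamma/b},\tag{3}$$
with $U_1=1$. The first term is the prediction. The other two bound the error of the control.

**Estimators.** An estimator has a sign $\pm$ and stores transitions $(z,r,s')$, each with a test function $V$. It feeds $([z],V,s'+\zeta)$ to its own calibrated bound, with fresh $\zeta\sim\mathcal N(0,\sigma_0^2I)$. It also runs kernel ridge regression on the pairs $([z],r)$, with kernel $k_R$ and regularizer $H$. This gives a mean $\hat R$ and a posterior standard deviation $\hat\sigma$. Its output is
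$$u(z,V)=\min\big\{2,\ \pm\hat R(z)+\beta\hat\sigma(z)+U_t(z,V)+2/T\big\}.\tag{4}$$
Its *target* is $\pm R_\star(z)+\mathbb E\,V(f_\star(z)+\xi)$. Its *excess* is $(u-\text{target})_+\in[0,4]$.

### 3.2 MASK-UCRL Algorithm

There is one estimator for each *label* $(j,i,h,\pm,v)$. A label consists of a stage $1\le j\le J$, a level $0\le i\le I$, a period $h$, a sign, and a replicate $1\le v\le K$.

The planner keeps upper and lower tables $Q_h^\pm$ on $\mathcal S\times\mathcal A_0$. They determine
$$V_h^-(s)=\max_aQ_h^-(s,a),\qquad w_h(s)=\Big(\sum_a\big(Q_h^+(s,a)-V_h^-(s)\big)_+^p\Big)^{1/p},\qquad V_h^+=V_h^-+(1+\kappa)w_h,\tag{5}$$
with $V_{H+1}^\pm=w_{H+1}=0$. The initial tables are the constants $Q_h^\pm=\pm B_R+V_{h+1}^\pm$.

*Update $(j,i)$* runs through $h=H,\dots,1$. Using the already updated $V^\pm_{h+1}$, it sets
$$A_h^\pm(s,a)=\min_{s_0\in\mathcal S_0}\Big\{\max_v u_{j,i,h,\pm,v}\big((s_0,a),\mathrm{ext}(\pm V_{h+1}^\pm)\big)+L_h|s-s_0|\Big\},$$
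$$Q_h^+\leftarrow\min\{Q_h^+,A_h^+\},\qquad Q_h^-\leftarrow\max\{Q_h^-,-A_h^-\}.\tag{6}$$

The *snapshot* of stage $j$ is the set of tables at the start of that stage. The policy $\pi^{j,i}$ is defined just before update $(j,i)$, as follows.

- At period $h$ in state $s$, draw $a$ with probability proportional to $(Q_h^+(s,a)-V_h^-(s))_+^p$, computed from the snapshot. Take a fixed action if $w_h(s)=0$.
- Call $a$ *flagged* if the current $Q_h^+(s,a)$ is at least $\kappa w_h(s)/p$ below its snapshot value. Here $w_h$ also comes from the snapshot.
- If $a$ is not flagged, play it. Otherwise *switch*: from this period onward, act greedily for the snapshot of $Q^-$.

> **Algorithm 1: MASK-UCRL**
>
> For each episode $l=1,\dots,\tau$:
> 1. Reset the tables. The estimators keep their data.
> 2. For each $(j,i)$ in lexicographic order, define $\pi^{j,i}$ and then perform update $(j,i)$.
> 3. Draw a fresh label. The pair $(j,i)$ has probability $P_jP_i'$, and $(h,\pm,v)$ is uniform.
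> 4. Play $\pi_l=\pi^{j,i}$.
> 5. Give the $h$-th transition to the estimator with this label, together with the test function on which that estimator was queried in step 2.

**Computational issues.** As with GP-UCRL, the guarantee is statistical. We do not claim that the integrals in (1) or the planning over $\mathcal Z_0$ can be done efficiently.

## 4 MAIN RESULTS

### 4.1 Preliminaries and assumptions

**Maximum Information Gain.** For a kernel $k$, let
$$\gamma_t(k,\lambda)=\sup_{x_1,\dots,x_t}\tfrac12\ln\det\big(I+\lambda^{-1}[k(x_i,x_j)]_{i,j}\big),$$
with repetitions allowed. Concavity of the logarithm gives $\gamma_t(k,\lambda/a)\le a\gamma_t(k,\lambda)$ for $a\ge1$. Repeating each point gives $\gamma_t(k,\lambda)\le\gamma_{t\lceil1/\lambda\rceil}(k,1)$.

**Regularity assumptions (B2).** As in Chowdhury and Gopalan (2019), $k_R$ is a kernel on $\mathcal S\times\mathcal A$ and $k_P$ is a kernel on $\mathcal S\times\mathcal A\times\{1,\dots,m\}$. Both are at most $1$ on the diagonal. We assume $\|R_\star\|_{k_R}\le B_R$ and $\|f_\star\|_{k_P}\le B_P$ for known $B_R,B_P\ge1$.

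**Noise assumptions (B3).** Each reward distribution is $\sigma_R$-sub-Gaussian about its mean, for a known $\sigma_R$. Nothing further is assumed about $\mu$.

### 4.2 Regret Bound for MASK-UCRL in Kernelized MDPs

**Choice of parameters.** Before rescaling the rewards, set
$$\Lambda=100\,dT(1+D)(1+L)(1+L_P)(1+L_A)/\delta,\qquad\ell=\ln\Lambda,$$
$$\gamma_R=\gamma_T(k_R,H),\qquad\gamma_P=\gamma_{mT}\big(k_P,\ \Psi^2/(LB_P)^2\big).$$
The remaining parameters are in rescaled units.

- *Discretization:* $\eta=\Lambda^{-3}$, $q=m\ell$ and $\sigma_0=1/(3\sqrt mLT)$.
- *Confidence:* $\delta_0=\delta/(100T)$, $\beta=B_R+\sigma_R\sqrt{2\ln(2T/\delta_0)/H}$ and $\Gamma=c_0(\gamma_P+m\ell^2)$, with $c_0$ from Lemma 4.
- *Planning:* $\kappa=1/(4H)$, $p=\max\{2,\lceil4H\ln|\mathcal A_0|\rceil\}$ and $C=9Hp$. Also $L_{H+1}=0$ and $L_h=L_R+e^{1/H}L_PL_{h+1}$.
- *Labels:* $J=1+\lceil C\ln(CT)\rceil$, $I=\lceil\log_2T\rceil$ and $K=\lceil4\ln(8TJ(I+1)|\mathcal Z_0|/\delta)\rceil$. The label distributions are $P_j\propto(C/(C-1))^j$ and $P_i'\propto2^i$.

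**Theorem 1 (Frequentist regret bound for MASK-UCRL).** *Let (B1)–(B3) hold and let $0<\delta<1$. For every noise law $\mu$ and every fixed sequence of initial states, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le c\,(HB_R+\sigma_R)\,H^4d^3\ell^5\,\sqrt{(\gamma_R+\gamma_P+m)\,T}.$$

**Interpretation of the bound.** Our $\gamma_R$ is the $\gamma_T(R)$ of Chowdhury and Gopalan. For the transitions, $\gamma_P\le\gamma_{mT\lceil L^2B_P^2\rceil}(k_P,1)$. Their factor $L\gamma_T$ is thus replaced, in essence, by $\sqrt{\gamma_{L^2T}}$. Moreover $\ln L\le\ln(HL_R)+H\ln\max\{1,L_P\}$, so every power of $\ell$ is polynomial in $H$.

In examples (b) and (c), $k_P((z,i),(z',j))=k_R(z,z')\mathbb 1\{i=j\}$. Constants there may depend on the kernel, the domain and the norm bounds.

**(a) Finite rank.** If both kernels have rank at most $d_\phi$, then $\gamma_t(k,\lambda)\le\frac{d_\phi}2\ln(1+t/\lambda)$. The regret is $\tilde O(\mathrm{poly}(H,d)\sqrt{d_\phi T})$. The bound of Kakade et al. (2020) is linear in $d_\phi$, even with known Gaussian noise.

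**(b) Squared exponential.** Here $\gamma_t(k_R,1)=O((\ln t)^{d+1})$ (Srinivas et al., 2010). The regret is $\sqrt T$ times a polynomial in $H$ and $\ell$.

**(c) Matérn.** For smoothness $\nu>1$ in $d'$ coordinates, $\gamma_t(k_R,1)=\tilde O(t^{d'/(2\nu+d')})$ (Vakili et al., 2021). Adding a finite-rank kernel does not change this order. For $L\ge1$ the regret is
$$\tilde O\Big(\mathrm{poly}(H)\,L^{\frac{d'}{2\nu+d'}}\,T^{\frac{\nu+d'}{2\nu+d'}}\Big),\tag{7}$$
which is always sublinear. The GP-UCRL bound is $\tilde O\big(LT^{\frac12+\frac{d'}{2\nu+d'}}\big)$, which is not sublinear when $d'\ge2\nu$.

**Remark (Smooth noise).** Suppose $\|\mu(\cdot-u)-\mu\|_1\le L_\mu|u|$ for a known $L_\mu$. Then $\mathcal TF$ is $(L_R+\Psi L_\mu L_P)$-Lipschitz in $s$ whenever $|F|\le\Psi$. The proof goes through with $L$ and every $L_h$ equal to this number. For such noise, (7) is polynomial in $H$.

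**Remark (Unbounded noise).** Suppose $\mathcal S=\mathbb R^m$, $|s_{l,1}|\le D_0$ and $\mathbb P(|\xi|>D_0)\le\delta/T$. Run the algorithm on the ball of radius $D_0+\sqrt mB_P$. With probability $1-\delta$, the run coincides with one in which the noise is conditioned on $|\xi|\le D_0$. This conditioning changes each policy's value by at most $2H^2B_R\delta/T$. So Theorem 1 holds with probability $1-2\delta$, with information gains taken over the ball. Example (a) therefore covers even Cauchy noise.

**Proof Sketch for Theorem 1.**

(a) On fixed inputs, the forecaster has cumulative squared error at most $\Gamma$ (Lemma 4).

(b) The masks make the main and control errors nearly identically distributed. So (3) is an upper bound at each query with constant probability, and its total excess over $N$ samples is $O(\sqrt{\Gamma N})$ (Lemma 5).

(c) An estimator's inputs never depend on its own noise. Hence (b) applies, and the maximum over replicates is valid everywhere (Lemmas 6 and 7).

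(d) The regret of $\pi^{j,i+1}$ is paid for by the fall in $V_1^+$ during stage $j$ and by the excess along $\pi^{j,i}$ (Lemma 10). The weights $P_j$ make the first contribution telescope.

### 4.3 Lower Bound

**Theorem 2 (Tightness in $T$ and $L$).** *Fix $\nu>1$ and $n$. Let $\mathcal S=[-2,2]$, $\mathcal A=[0,1]^n$ and $\varphi(s)=\mathrm{clip}_{[-1,1]}(2s)$. Let*
$$k_R=k_P=\tfrac12\varphi(s)\varphi(s')+\tfrac12k_\nu(a,a'),$$
*where $k_\nu$ is a Matérn kernel. Take $B_R=B_P=L_R=L_P=2$ and $L_A=1$, so that $L=2^{H+1}-2$. There are $c_1,H_0>0$, depending only on $k_\nu$, with the following property. If $H\ge H_0$ and $T\ge(L+2)^{n/\nu}$, then every algorithm has*
$$\mathbb E\,\mathrm{Regret}(T)\ge c_1H^{-1}L^{\frac n{2\nu+n}}\,T^{\frac{\nu+n}{2\nu+n}}$$
*on some MDP satisfying (B1)–(B3). This holds even if the algorithm is told $\mu$ and $R_\star$.*

Here $H=O(\ln L)$, so Theorem 2 matches (7) up to logarithms of $T$ and $L$.

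**Comparison with the GP-UCRL bound.** The two theorems do not have identical hypotheses.

- Chowdhury and Gopalan allow a known noise law to vary with the mean next state, and they do not need (B1).
- Their $L$ need only bound the Lipschitz constant of the optimal future value, which can be smaller than our $L$. This affects (7), but enters examples (a) and (b) only through logarithms.
- Our polynomial in $H$ and $d$ is larger, so we claim no improvement for tabular MDPs or stable linear quadratic systems.

Some restriction on unknown noise is necessary. Take $H=2$, $f_\star=0$, $R_\star(s,a)=s^2$ and $\mathcal A=[0,1]$. Let the noise be a random sign after one unknown action and zero after all others. Every algorithm then has linear worst-case regret.

## 5 DISCUSSION

For additive i.i.d. noise, kernelized MDPs can be learned at the kernel bandit rate without knowing the noise law. The sensitivity of the dynamics matters only through the resolution at which the kernel must be learned.

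We have not optimized the powers of $H$ and $d$. Two questions remain open here. One is whether $L$ can be replaced by the Lipschitz constant of the optimal value function alone. The other is whether the calibrated bound has an efficient implementation.

# Appendices

## A PRELIMINARIES

**Lemma 1 (Sums and conditional means).** *Let $X_1,\dots,X_N\in[0,B]$ be adapted, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-\delta'$:*
$$\sum X_t\le2\sum\bar X_t+B\ln(1/\delta'),\qquad\sum\bar X_t\le2\sum X_t+2B\ln(1/\delta').$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_t-2\bar X_t)/B$ and $\exp\sum(\bar X_t/2-X_t)/B$ are supermartingales. Apply Markov's inequality. ∎

**Lemma 2 (Ridge regression on a fixed design).** *Suppose an estimator receives independent rewards at fixed points $z_1,\dots,z_N$, with $N\le T$. At any fixed time and fixed $z$, with probability at least $1-\delta_0/T$,*
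$$|\hat R(z)-R_\star(z)|\le\beta\hat\sigma(z)+1/T.$$
*Moreover, $\beta\sum_t\hat\sigma_{t-1}([z_t])\le c\sqrt{\ell\gamma_RN}$.*

*Proof.* Write $\hat R(z)=\sum_t\alpha_tr_t$. The ridge weights satisfy the standard identity
$$\hat\sigma^2(z)=\Big\|k_R(z,\cdot)-\sum_t\alpha_tk_R([z_t],\cdot)\Big\|_{k_R}^2+H|\alpha|^2.$$
So the bias on the rounded design is at most $B_R\hat\sigma(z)$, and the noise term is $\sigma_R\hat\sigma(z)/\sqrt H$-sub-Gaussian. Rounding adds at most $\sqrt T|\alpha|L_R\eta\le1/T$.

For the second claim, Lemma 2 of Chowdhury and Gopalan (2019) gives $\sum_t\hat\sigma_{t-1}^2([z_t])\le(2H+1)\gamma_R$. Combine this with $\beta\le c\sqrt{\ell/H}$ and Cauchy–Schwarz. ∎

Below, $G_0$ denotes either $(z,z')\mapsto f_\star(z)$ or $(z,z')\mapsto f_\star(z')$. Both have norm at most $1/8$ in the RKHS of the covariance of $\Pi$.

**Lemma 3 (Prior mass near the truth).** *Fix $x_1,\dots,x_N\in\mathcal X$ with $N\le T$. Let $G_\star=G_0+W$, where $W$ is zero or is drawn from $\Pi$. Put*
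$$S(G)=\tfrac92L^2\sum_t|G(x_t)-G_\star(x_t)|^2,\qquad Z=\int e^{-S}d\Pi.$$
*With probability at least $1-\delta'$, we have $\ln(1/Z)\le c(\gamma_P+1+\ln(1/\delta'))$.*

*Proof.* Let $\lambda=1/(9L^2)$, and let $\Sigma$ be the covariance of $(G(x_t))_t\in\mathbb R^{mN}$ under $\Pi$. Bold letters denote vectors of values at the $x_t$. Gaussian integration gives
$$2\ln(1/Z)=\ln\det(I+\Sigma/\lambda)+\mathbf G_\star^\top(\Sigma+\lambda I)^{-1}\mathbf G_\star.$$
The matrix $\Sigma$ is $64B_P^2$ times a sum of two Gram matrices of $k_P$. Since $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices, the first term is at most $c\gamma_P$.

The second term is at most twice the sum of the same quadratic forms in $\mathbf G_0$ and $\mathbf W$. The form in $\mathbf G_0$ is at most $1/64$.

If $W\sim\Pi$, the form in $\mathbf W$ has the law of $\sum_i a_i\chi_i^2$. Here the $\chi_i$ are independent standard Gaussians and the $a_i\in[0,1]$ are the eigenvalues of $\Sigma(\Sigma+\lambda I)^{-1}$. We have $\sum a_i\le\ln\det(I+\Sigma/\lambda)$ and
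$$\mathbb E\exp\Big(\tfrac14\sum a_i\chi_i^2\Big)=\prod(1-a_i/2)^{-1/2}\le\exp\Big(\tfrac12\sum a_i\Big).$$
Markov's inequality completes the proof. ∎

## B ANALYSIS OF MASK-UCRL

### B.1 Confidence Bounds

Put $\delta_1=\delta_0/(4T)$. In Lemmas 4 and 5, the variables $\xi_t$ are i.i.d. with any law on $\mathbb R^m$, independent of the masks and partners.

**Lemma 4 (Error of the forecaster).** *Fix $(x_t,V_t)_{t\le N}$ with $N\le T$. Let $y_t=G_\star(x_t)+\xi_t$, with $G_\star$ as in Lemma 3. Let $\hat F_t$ be the forecast for triple $t$, and let $F_t^\star(u)=\mathbb E_\xi V_t(u+G_\star(x_t)+\xi)$. If $c_0$ is a sufficiently large absolute constant, then with probability at least $1-\delta_1$,*
$$\sum_t\|\hat F_t-F_t^\star\|_\infty^2\le\Gamma.$$

*Proof.* Let $\delta'=\delta_1/5$, and condition on $G_\star$. For the analysis only, draw $G$ from $Z^{-1}e^{-S}d\Pi$, independently of the noise. Both $\omega_{N+1}(G)$ and $e^{S(G)}$ have mean at most $1/Z$. So with probability at least $1-2\delta'$,
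$$\max\{\ln\omega_{N+1}(G),\,S(G)\}\le\ln\frac1{Z\delta'}.\tag{8}$$

Let $F_{t,G}$ be the function in (1) at step $t$. Put $\rho_t=\|F_{t,G}-\hat F_t\|$ and $\alpha_t=\|F_{t,G}-F_t^\star\|$. Both are determined before $\xi_t$ is drawn. The functional $\mathsf D_G$ has dual norm $\rho_t$, and $\mathsf D_G(F_{t,G}-\hat F_t)=\rho_t^2$.

Write the factor in (2) as $1+X_t$. Then $|X_t|\le\rho_t/16\le1/8$. Since $V_t(\cdot+y_t)$ has conditional mean $F_t^\star$,
$$\mathbb E_tX_t\ge\frac{\rho_t^2-\rho_t\alpha_t}{32}\ge\frac{\rho_t^2-\alpha_t^2}{64}.$$
The inequality $(1+x)^{-1}\le1-x+2x^2$, valid for $|x|\le1/2$, now gives
$$\mathbb E_t(1+X_t)^{-1}\le\exp(\alpha_t^2/64-\rho_t^2/128).$$
By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta'$,
$$\sum_t\rho_t^2\le128\ln\frac{\omega_{N+1}(G)}{\delta'}+2\sum_t\alpha_t^2.\tag{9}$$

Let $\Delta_t=|G(x_t)-G_\star(x_t)|$. At each grid point, $F_{t,G_\star}$ is an average of $t-1$ i.i.d. variables in $[-1,1]$ with mean $F_t^\star$. Apply Hoeffding's inequality, a union bound and the Lipschitz property of $V_t$. With probability at least $1-\delta'$, for all $t\ge2$,
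$$\alpha_t\le3L\Delta_t+\frac{3L}{t-1}\sum_{i<t}\Delta_i+\sqrt{\frac{cm\ell}{t-1}}.$$
Hardy's inequality bounds the sum of the squared running averages by $4\sum\Delta_t^2$. Since $\alpha_1\le1$, we get $\sum_t\alpha_t^2\le c(S(G)+m\ell^2)$.

Finally, $\|\hat F_t-F_t^\star\|_\infty\le e(\rho_t+\alpha_t)+1/T$. Combine this with (8), (9) and Lemma 3. ∎

**Lemma 5 (Validity and tightness of the calibrated bound).** *Fix $(z_t,V_t)_{t\le N}$ with $N\le T$, and let $y_t=f_\star(z_t)+\xi_t$. Write $\mathsf PV(z)=\mathbb E\,V(f_\star(z)+\xi)$.*

1. *For each fixed $t\le N+1$, $z\in\mathcal Z_0$ and $V\in\mathcal V$, we have $\mathbb P\big(U_t(z,V)\ge\mathsf PV(z)\big)\ge1/3$.*
2. *With probability at least $1-\delta_0$, we have $\sum_t\big(U_t(z_t,V_t)-\mathsf PV_t(z_t)\big)_+\le c\sqrt{\Gamma N}$.*

*Proof.* The index $t=1$ is trivial in both parts. For $t\ge2$, the main and control forecasters see the regression functions
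$$G(z,z')=f_\star(z)+W(z,z'),\qquad\tilde G(z,z')=f_\star(z')+\tilde W(z,z').$$
Let $\bar V(u)=\mathbb E\,V(u+\xi)$, and define
$$\epsilon=\|\hat F-\bar V(\cdot+G(x))\|_\infty,\qquad\tilde\epsilon=\|\tilde F-\bar V(\cdot+\tilde G(x))\|_\infty,\qquad\epsilon^{\rm ref}=\|F^{\rm ref}-\bar V(\cdot+f_\star(z_{t^*}))\|_\infty.$$
The first term of (3) is within $\epsilon$ of $\mathsf PV(z)$. By translation invariance of $\|\cdot\|_\infty$, the second term is within $\epsilon^{\rm ref}$ of $\tilde\epsilon$. Therefore
$$\tilde\epsilon-\epsilon-\epsilon^{\rm ref}\ \le\ U_t(z,V)-\mathsf PV(z)-4\sqrt{\Gamma/b}\ \le\ \tilde\epsilon+\epsilon+\epsilon^{\rm ref}.\tag{10}$$

*Part 1.* Condition on the partners. The main and control forecasters have the same inputs, test functions and query. So there is a single measurable map $\Xi$ with
$$\epsilon=\Xi\big(G,(\xi_i)_{b<i<t}\big),\qquad\tilde\epsilon=\Xi\big(\tilde G,(\xi_{i^*})_{b<i<t}\big).$$
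All the noise indices appearing here are distinct. If $(G,\tilde G)$ had law $\Pi\otimes\Pi$, then $\epsilon$ and $\tilde\epsilon$ would be i.i.d., and $\epsilon\le\tilde\epsilon$ would have probability at least $1/2$.

The true law of $(G,\tilde G)$ is a translate of $\Pi\otimes\Pi$, with Kullback–Leibler divergence at most $2\cdot\frac12(1/8)^2=1/64$. Pinsker's inequality gives $\mathbb P(\epsilon\le\tilde\epsilon)\ge1/2-0.09$.

By Lemma 4, except with probability $\delta_1$, at most $b/16$ of the reference forecasts have error above $4\sqrt{\Gamma/b}$. The partner $t^*$ is uniform on $\{1,\dots,b\}$ and independent of the noise. Hence
$$\mathbb P\big(\epsilon^{\rm ref}>4\sqrt{\Gamma/b}\big)\le1/16+\delta_1.$$
Since $0.41-1/16-\delta_1\ge1/3$, the lower bound in (10) proves Part 1.

*Part 2.* Use the upper bound in (10) at the queries $(z_t,V_t)$. At most $3N$ runs of the forecaster are involved. Given the partners, Lemma 4 applies to each, with total failure probability at most $3T\delta_1$.

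By Cauchy–Schwarz, $\epsilon+\tilde\epsilon$ sums to at most $2\sqrt{\Gamma b}$ over the block that follows $b$. The values of $b$ grow geometrically, so the total is at most $c\sqrt{\Gamma N}$. The terms $4\sqrt{\Gamma/b}$ obey the same bound.

For $\epsilon^{\rm ref}$, condition on noise values for which all the reference runs satisfy Lemma 4. These runs do not depend on the partners. Each partner is drawn from at least $b/2$ unused indices. So, given the earlier draws, $\epsilon^{\rm ref}$ has mean at most $2\sqrt{\Gamma/b}$. Lemma 1, with failure probability $\delta_1$, bounds its sum by $c\sqrt{\Gamma N}+c\ell\le c\sqrt{\Gamma N}$. ∎

**Lemma 6 (One estimator).** *Suppose an estimator receives $N\le T$ independent transitions at fixed state-action pairs, with fixed test functions.*

1. *At any fixed time and for any fixed query, its output is at least its target with probability at least $1/4$.*
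2. *With probability at least $1-3\delta_0$, its excesses at $([z_t],V_t)$, each computed just before transition $t$ is stored, sum to at most $c\sqrt{(\Gamma+\ell\gamma_R)N}$.*

*Proof.* Compare the responses $f_\star(z_t)+\xi_t+\zeta_t$ with $f_\star([z_t])+\xi_t+\zeta_t$. Because $\zeta_t$ is Gaussian, the two joint laws are within total variation distance $\sqrt TL_P\eta/(2\sigma_0)\le\delta_0$.

Lemma 5 applies to the second sequence, with noise $\xi+\zeta$. Including $\zeta$ changes $\mathsf PV$ by at most $3L\sigma_0\sqrt m=1/T$. Both claims now follow from (4) and Lemma 2. ∎

Let $X_l$ be the excess, in episode $l$, of the estimator whose label is drawn in that episode. It is evaluated at the rounded pair and test function that this estimator then stores.

**Lemma 7 (The good event).** *With probability at least $1-\delta/2$, both of the following hold.*

1. *In every episode, every maximum over $v$ used in (6) is at least its target.*
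2. *$\sum_lX_l\le c\sqrt{(\Gamma+\ell\gamma_R)\,TKJ(I+1)}$.*

*Proof.* Generate each reward and each random action from its own independent seed, and condition on all the labels. The *private randomness* of an estimator consists of its masks and partners, together with the variables $\xi$, $\zeta$ and the reward seeds of the transitions it stores.

Group the estimators by $(j,i,h)$. Order the groups lexicographically in $(j,i)$, and then by decreasing $h$. Fix a group $g$, and condition on all randomness that is not private to its members.

Consider any group $g'=(j,i,h)$ up to and including $g$. In every episode, both $\pi^{j,i}$ and the test functions passed to $g'$ are computed from groups preceding $g'$. An episode whose label lies in $g'$ starts from a fixed state and follows $\pi^{j,i}$. Its noise variables and seeds have all been conditioned on, except those of transition $h$ when $g'=g$.

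By induction over the groups, all data stored by groups before $g$ are therefore fixed. So are the state-action pairs and test functions stored by $g$, and the queries made to $g$.

Hence Lemma 6 applies to each member of $g$, and the members are conditionally independent. A given maximum fails with probability at most $(3/4)^K$. There are at most $2TJ(I+1)|\mathcal Z_0|$ maxima, so Part 1 fails with probability at most $\delta/4$.

At most $\tau$ estimators receive data, so the second conclusion of Lemma 6 holds for all of them except with probability $3\tau\delta_0$. Their sample counts sum to $\tau$, and there are $2HKJ(I+1)$ labels. Cauchy–Schwarz gives Part 2. ∎

### B.2 Planning

**Lemma 8 (One state).** *For $Q\in\mathbb R^{\mathcal A_0}$ and $y\in\mathbb R$, let $x=(Q-y)_+$, $w=\|x\|_p$ and $\Phi(Q,y)=y+(1+\kappa)w$. Let $\pi(a)\propto x_a^p$, with $\pi$ arbitrary if $w=0$.*

1. *$\Phi$ is $e^{1/H}$-Lipschitz for the maximum norm.*
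2. *$\max_aQ_a\le\Phi(Q,y)\le y+\mathbb E_\pi x_a+2\kappa w$.*
3. *If $Q'\le Q$ and $y\le y'\le\max_aQ_a'$, then*
$$\Phi(Q,y)-\Phi(Q',y')\ge\mathbb E_\pi\min\{Q_a-Q_a',\ \kappa w/p\}+\kappa(y'-y).$$

*Proof.* The choice of $p$ gives $|\mathcal A_0|^{1/p}\le e^\kappa$.

*Part 1.* The function $\Phi$ is convex. Where $x\ne0$, its partial derivatives in $Q$ are nonnegative. By Hölder's inequality their sum $\chi$ lies in $[1,e^{2\kappa}]$, and the derivative in $y$ is $1-\chi$. Where $x=0$, we have $\Phi=y$. So almost everywhere the gradient has $\ell_1$ norm at most $2e^{2\kappa}-1\le e^{4\kappa}=e^{1/H}$.

*Part 2.* The lower bound follows from $w\ge\max_ax_a$. Hölder's inequality gives $\mathbb E_\pi x_a\ge|\mathcal A_0|^{-1/p}w\ge(1-\kappa)w$, which yields the upper bound.

*Part 3.* If $w=0$, then $y'=y$ and both sides vanish. Otherwise let $\Delta=Q-Q'$, $x''=(Q'-y)_+$ and $w''=\|x''\|_p$. Since $x_a\le w$, we have $x_a''\le x_ae^{-\Delta_a/w}$. Hence
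$$\frac{w''}w\le\big(\mathbb E_\pi e^{-p\Delta_a/w}\big)^{1/p}\le1-\frac1p\,\mathbb E_\pi\big(1-e^{-p\Delta_a/w}\big).$$
The inequality $1-e^{-t}\ge\min\{t,\kappa\}/(1+\kappa)$ then gives
$$(1+\kappa)(w-w'')\ge\mathbb E_\pi\min\{\Delta_a,\kappa w/p\}.$$

Next let $r=y'-y$, so that $0\le r\le w''$. If $r>0$, then $(x_a''-r)_+\le x_a''(1-r/w'')$ for every $a$. Thus $\|(Q'-y')_+\|_p\le w''-r$ in all cases. Raising $y$ to $y'$ therefore lowers $\Phi$ by at least a further $\kappa r$. ∎

By construction, $Q_h^\pm$ is always $L_h$-Lipschitz in $s$. By Part 1, $V_h^\pm$ is then Lipschitz with constant $e^{1/H}L_h\le3L$. So the test functions in (6) are well defined, and $\mathcal TV_{h+1}^\pm$ is $L_h$-Lipschitz in $s$.

For the rest of this subsection, fix an episode and assume Part 1 of Lemma 7. Let $V_h^\circ$ be the optimal value when actions are restricted to $\mathcal A_0$.

**Lemma 9 (Invariants).** *Initially and after every update,*
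$$Q_h^+\ge\mathcal TV_{h+1}^+,\qquad Q_h^-\le\mathcal TV_{h+1}^-,\qquad-1\le V_h^-\le V_h^\circ\le\max_aQ_h^+\le V_h^+\le1.$$
*Updates do not increase $V^+$ or decrease $V^-$. The policy that is greedy for $Q^-$ has value at least $V^-$.*

*Proof.* Initially the first two inequalities hold because $|R_\star|\le B_R$. Also $V_h^-=-(H-h+1)B_R$ and
$$V_h^+-V_h^-\le e^{2\kappa}(2B_R+V_{h+1}^+-V_{h+1}^-).$$
Hence $V_h^+\le(2\sqrt e-1)HB_R\le1$. The comparisons with $V^\circ$, and the claim about the greedy policy, follow from the first two inequalities by backward induction.

For an update, argue backward in $h$. Suppose the claims hold at period $h+1$. Then $\mathrm{ext}$ does not clip $\pm V_{h+1}^\pm$ on $\mathcal S$. Validity on $\mathcal Z_0$ and the Lipschitz property give $A_h^\pm\ge\pm\mathcal TV_{h+1}^\pm$ everywhere.

The old tables at period $h$ still satisfy the first two inequalities, because $V_{h+1}^+$ has not increased and $V_{h+1}^-$ has not decreased. So the new tables satisfy them too. It follows that $V_h^-\le V_h^\circ\le\max_aQ_h^+$. Clearly $V_h^-$ has not decreased, and Part 3 of Lemma 8 shows that $V_h^+$ has not increased. ∎

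For update $(j,i)$, let $e_h(z)$ be $1/T$ plus the sum of the excesses at $[z]$ of the $2K$ estimators in group $(j,i,h)$. Primes denote the tables after this update. Since $2L_h\eta\le1/T$, (6) gives
$$Q_h^{+\prime}\le\mathcal TV_{h+1}^{+\prime}+e_h,\qquad Q_h^{-\prime}\ge\mathcal TV_{h+1}^{-\prime}-e_h.\tag{11}$$
Put $\mathcal E^{j,i}=\mathbb E_{\pi^{j,i}}\sum_he_h(z_h)$, for a trajectory started at this episode's initial state $s_1$.

**Lemma 10 (Progress pays for regret).** *Let unprimed tables denote the snapshot of stage $j$. For $0\le i<I$,*
$$V_1^+(s_1)-V_1^{\pi^{j,i+1}}(s_1)\le C\big(V_1^+(s_1)-V_1^{+\prime}(s_1)+\mathcal E^{j,i}\big).$$

*Proof.* Expectations are under $\pi^{j,i+1}$. Let $\theta$ be the period at which it switches, with $\theta=H+1$ if it never does. Define
$$\Sigma_1=\mathbb E\sum_{h<\theta}(Q_h^+-\mathcal TV_{h+1}^+)(z_h),\qquad\Sigma_2=\mathbb E\,w_\theta(s_\theta),$$
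$$\Sigma_3=\mathbb E\sum_{h\le\theta}(V_h^{-\prime}-V_h^-)(s_h),\qquad\mathcal E=\mathbb E\sum_{h<\theta}e_h(z_h).$$
Every summand is nonnegative. Within a stage the set of flagged actions only grows. So $\pi^{j,i}$ and $\pi^{j,i+1}$ can be coupled to agree before period $\theta$, and hence $\mathcal E\le\mathcal E^{j,i}$.

*Step 1: the fall in $V^+$.* Apply Part 3 of Lemma 8 at each period $h\le\min\{\theta,H\}$. For a flagged action, the minimum there equals $\kappa w_h/p$. For an unflagged action it equals $Q_h^+-Q_h^{+\prime}$. By (11), this is at least
$$(Q_h^+-\mathcal TV_{h+1}^+)+(\mathcal TV_{h+1}^+-\mathcal TV_{h+1}^{+\prime})-e_h.$$
The middle term is the conditional mean of $(V_{h+1}^+-V_{h+1}^{+\prime})(s_{h+1})$. Unrolling gives
$$\Sigma_1+\frac\kappa p\Sigma_2+\kappa\Sigma_3\le V_1^+(s_1)-V_1^{+\prime}(s_1)+\mathcal E.\tag{12}$$

*Step 2: the value of the policy.* For $h\le H$, let
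$$Y_h=\sum_{h\le h'<\theta}R_\star(z_{h'})+V_\theta^-(s_\theta),\qquad M_h=\mathbb E\big[\mathbb 1\{\theta\ge h\}(V_h^+(s_h)-Y_h)\big],$$
$$n_h=\mathbb E\big[\mathbb 1\{\theta\ge h\}w_h(s_h)\big],\qquad M=\max_hM_h.$$
By Lemma 9, the policy has value at least $\mathbb EY_1$. It therefore suffices to bound $M$.

Apply Part 2 of Lemma 8 at each period up to $\theta$. For a flagged action, $y+x_a\le V_h^-+w_h$. For an unflagged action in the support of $\pi$, $y+x_a=Q_h^+$. Unrolling from any period gives
$$M\le\Sigma_1+\Sigma_2+2\kappa\sum_hn_h.\tag{13}$$

The second inequality in (11), together with $V^{-\prime}\ge V^-$, gives
$$\mathbb E[\mathbb 1\{\theta\ge h\}V_h^{-\prime}(s_h)]\ge\mathbb E[\mathbb 1\{\theta\ge h\}Y_h]-\mathcal E.$$
Since $w_h\le(V_h^+-V_h^{-\prime})+(V_h^{-\prime}-V_h^-)$, it follows that $\sum_hn_h\le H(M+\mathcal E)+\Sigma_3$.

Substitute this into (13) and use $2\kappa H=1/2$:
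$$M\le2\Sigma_1+2\Sigma_2+4\kappa\Sigma_3+\mathcal E.$$
Now apply (12), noting that $2p/\kappa+1\le9Hp=C$. ∎

### B.3 Regret Analysis: Proof of Theorem 1

Work on the event of Lemma 7, and fix an episode $l$. Let $v_j\in[0,2]$ be the value of $V_1^+(s_1)-V_1^\circ(s_1)$ in the snapshot of stage $j$. Let $v_{J+1}\ge0$ be its final value. Since $V^+$ never increases, Lemma 10 gives
$$V_1^\circ(s_1)-V_1^{\pi^{j,i+1}}(s_1)\le(C-1)v_j-Cv_{j+1}+C\mathcal E^{j,i}.$$

We have $(C-1)P_{j+1}=CP_j$ and $P_1\le1/(CT)$. So the terms in $v$ telescope:
$$\sum_jP_j\big[(C-1)v_j-Cv_{j+1}\big]\le2/T.$$

Three further facts are needed:

- Level $0$ has probability $P_0'\le1/T$, and $P_{i+1}'=2P_i'$.
- Each $\mathcal TV^\star_{h+1}$ is $L_A(1+L)$-Lipschitz in $a$, so $V_1^\star-V_1^\circ\le HL_A(1+L)\eta\le1/T$.
- Let $\mathbb E_l$ denote expectation given the earlier episodes and all masks and partners. The label distribution gives $\sum_{j,i}P_jP_i'\,\mathcal E^{j,i}=2HK\,\mathbb E_lX_l+H/T$.

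Together these imply
$$\mathbb E_l\big[V_1^\star(s_{l,1})-V_1^{\pi_l}(s_{l,1})\big]\le4CHK\,\mathbb E_lX_l+\frac{2CH+5}T.$$

Sum over $l$. Apply Lemma 1 once to the episode regrets and once to the $X_l$, each with failure probability $\delta/4$. By Part 2 of Lemma 7, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le c\,CHK\sqrt{(\Gamma+\ell\gamma_R)\,TKJ(I+1)}.$$

A volume bound gives $\ln|\mathcal Z_0|\le4d\ell$. Hence $C\le cH^2d\ell$, $J\le cH^2d\ell^2$, $I+1\le c\ell$ and $K\le cd\ell$. Also $\Gamma+\ell\gamma_R\le c\ell^2(\gamma_R+\gamma_P+m)$. Substituting these bounds and multiplying by $\Psi$ to undo the rescaling proves the theorem. ∎

## C LOWER BOUND: PROOF OF THEOREM 2

**The MDPs.** Let $\sigma=2^{-H-1}=1/(L+2)$. Let $\mu$ have density $\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. Every episode starts at $0$. Rewards are noiseless, and
$$R_\star(s,a)=\varphi(s),\qquad f_\star(s,a)=\varphi(s)+g(a).$$
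Here $0\le g\le\sigma$, the function $g$ is $1$-Lipschitz, and $\|g\|_{k_\nu}\le1$. Then (B1)–(B3) hold with the stated constants.

By induction, $|s_h|\le2\sigma(2^{h-1}-1)\le1/2$ for $h\le H$, so $\varphi(s_h)=2s_h$. The value of any policy is therefore
$$\sum_{h<H}2(2^{H-h}-1)\,\mathbb E\,g(a_h).$$
For $H\ge2$, an episode thus has regret at least $(4\sigma)^{-1}\,\mathbb E[\max g-g(a_1)]$.

**The alternatives.** Let $k=\lfloor(T/\sigma^2)^{1/(2\nu+n)}\rfloor$, and divide $\mathcal A$ into $N=k^n$ equal cubes. The condition on $T$ gives $N\le T$. For $H_0$ large enough, $N\ge8H$.

Let $g_i$ be a rescaled copy of a fixed smooth nonnegative bump, supported inside cube $i$, with height $\Delta=c_2k^{-\nu}$. The Matérn RKHS is norm-equivalent to the Sobolev space of order $\nu+n/2$. By scaling, both $\|g_i\|_{k_\nu}$ and the Lipschitz constant of $g_i$ are $O(c_2)$. Moreover,
$$\frac\Delta\sigma\sqrt{T/N}\le2^{\nu+n/2}c_2.$$
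Choose $c_2$ so that the first two quantities are at most $1$ and the last is at most $1/(4\pi)$. Since $N\le T$, this also gives $\Delta\le\sigma/(4\pi)$.

**Indistinguishability.** Under $g=0$, some cube $i$ is played at most $T/N$ times in expectation. Let $E$ be the event that it is played at most $N_0=\lfloor4T/N\rfloor$ times. Markov's inequality gives $\mathbb P_0(E)\ge3/4$.

Stop the interaction just before the outcome of play $N_0+1$ in cube $i$ is revealed. The stopped history determines $E$.

The square root of the noise density has a derivative with squared $L^2$ norm $\pi^2/(4\sigma^2)$. So a transition from cube $i$ has Hellinger affinity at least $1-x$ between the models $g=0$ and $g=g_i$, where $x=\pi^2\Delta^2/(8\sigma^2)$. All other transitions have the same law in both models.

By backward induction, the stopped histories have affinity at least $(1-x)^{N_0}$. Their total variation distance is therefore at most
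$$\sqrt{2N_0x}\le\pi\frac\Delta\sigma\sqrt{T/N}\le\frac14.$$
Hence $\mathbb P_{g_i}(E)\ge1/2$.

**Conclusion.** Since $N_0\le\tau/2$, on $E$ at least half of the episodes begin with an action outside cube $i$. Under $g_i$, therefore,
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{\Delta\tau}{16\sigma}\ge\frac{c_2}{16H}\,\sigma^{-\frac n{2\nu+n}}\,T^{\frac{\nu+n}{2\nu+n}}.$$
As $1/\sigma\ge L$, the theorem follows. ∎
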